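\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb,geometry,enumerate}
\newtheorem{mydef}{Definition}
\newtheorem{myprop}[mydef]{Proposition}
\newtheorem{mythm}[mydef]{Theorem}
\newtheorem{mycor}[mydef]{Corollary}
\newtheorem{mylemma}[mydef]{Lemma}
\theoremstyle{remark}
\newtheorem{myex}[mydef]{Example}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\Ex}{\mathbb E}
\newcommand{\bo}{\bar\omega}
\newcommand{\bt}{\bar\tau}
\newcommand{\Nl}{N_{\mathrm{lin}}}
\newcommand{\Ns}{N_{\mathrm{str}}}

\title{Sharp complexity of projection algorithms\\ for subregular feasibility problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hesse and Luke describe a nonconvex feasibility problem by a subregularity constant $\varepsilon$ of the sets and a regularity constant $\gamma$ of their intersection. For a closed set and an affine subspace we determine, up to absolute factors, how many projections the best randomized algorithm needs to halve the distance to the intersection, uniformly in the dimension. Under linear regularity the number is $1/(\gamma-\varepsilon)$ for $\varepsilon<\gamma$ and infinite otherwise. Under strong regularity it is $1/(\gamma-\varepsilon)$ below the window $|\varepsilon-\gamma|\le\gamma^{3/2}$, it is $\gamma^{-3/2}$ inside the window, and it is $\gamma^{-2}\log(\varepsilon/\gamma)$ above it. An accelerated local rate for linearly regular collections of super-regular sets follows.
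\end{abstract}

\section{Introduction}

The local analysis of nonconvex projection methods by Hesse and Luke \cite{HL} sets two numbers against each other. The subregularity constant $\varepsilon$ measures how far a set is from looking convex when seen from the solutions. The constant $\gamma$, in essence the sine of the angle between the sets, measures the regularity of the intersection. For the method of alternating projections (MAP), their estimate requires $\varepsilon=O(\gamma^2)$ and halves the error in $O(\gamma^{-2})$ steps. For the Douglas--Rachford algorithm the corresponding powers are $\gamma^4$ and $\gamma^{-4}$, and linear regularity of the intersection has to be upgraded to strong regularity. The approach has since been carried to many other iterations \cite{Phan,LTT}. Under strong regularity, MAP converges with rate $1-\Omega(\gamma^2)$ for arbitrary closed sets \cite{DIL}; see \cite{LLM} for the super-regular case.

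Each of these results concerns a given algorithm. We ask what the hypotheses themselves are worth: \emph{how many projections does the best algorithm need, as a function of $\varepsilon$ and $\gamma$, and how much does strong regularity save?} As in the Douglas--Rachford theorem of \cite{HL}, one set is an affine subspace. Write $\Nl$ and $\Ns$ for the cost of halving the error under linear and strong regularity. Theorem~\ref{t:main} states that, for small $\gamma$ and every $\varepsilon\in[0,1)$,
\begin{align}
\Nl(\varepsilon,\gamma)&\asymp
\begin{cases}(\gamma-\varepsilon)^{-1},&\varepsilon<\gamma,\\ \infty,&\varepsilon\ge\gamma,\end{cases}\label{e:Nlin}\\
\Ns(\varepsilon,\gamma)&\asymp
\begin{cases}(\gamma-\varepsilon)^{-1},&\varepsilon\le\gamma-\gamma^{3/2},\\
\gamma^{-3/2},&|\varepsilon-\gamma|\le\gamma^{3/2},\\
\gamma^{-2}\log(\varepsilon/\gamma),&\varepsilon\ge\gamma+\gamma^{3/2}.\end{cases}\label{e:Nstr}
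\end{align}
Thus strong regularity saves only a constant factor until $\varepsilon$ is within $\gamma^{3/2}$ of $\gamma$. As $\varepsilon$ moves from $\gamma/2$ to $2\gamma$, the cost $\Ns$ climbs from $\gamma^{-1}$ to $\gamma^{-2}$. The intermediate order $\gamma^{-3/2}$ is attained by combining momentum with a rare, long extrapolation of MAP.

Rates of the form $1-\Omega(\gamma)$ are known for subspaces and smooth manifolds \cite{FG,ZC}, and exact oracle bounds are known for two subspaces \cite{Han}. Those arguments are spectral and do not apply to subregular sets. Closest in technique is the work on smooth quasar-convex functions by Hinder, Sidford and Sohoni \cite{HSS} and by Wang and Wibisono \cite{WW}; see \cite{GW,Her} for related hypotheses. It suggests the order $\gamma^{-1}$ for $\varepsilon\ll\gamma$, just as the lower bound for Polyak--\L ojasiewicz functions in \cite{YFL} suggests that acceleration fails for $\varepsilon\gg\gamma$. Our contribution is the whole transition between these extremes, with matching bounds, for the projection oracle.

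We borrow the random momentum weights from the continuized method of \cite{Even,WW}. The device of performing an expensive correction rarely and magnifying it is familiar from unbiased simulation \cite{RG}. The lower bounds use randomly rotated chains in the manner of \cite{WS,CDHS}, and the idea of adding a separable nonconvex term to a chain also appears in \cite{HSS}.

Section~\ref{s:alg} develops the algorithms and Section~\ref{s:hard} the hard sets. Section~\ref{s:main} combines them and treats local hypotheses and several nonconvex sets.

\subsection{Basics/Notation}

Throughout, $A$ is a closed subset of a Euclidean space $\E$, $B$ is an affine subspace with direction space $B_0$, and $S:=A\cap B\neq\emptyset$. We write $P_A$ for the projector and $N_A^P$ for the proximal normal cone. The symbols $\lesssim$ and $\asymp$ hide absolute constants. For $\varepsilon\in[0,1)$ and $\gamma\in(0,1)$ put
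\[
\tau:=\varepsilon/\sqrt{1-\varepsilon^2},\qquad \omega:=\gamma/\sqrt{1-\gamma^2}.
\]

\begin{mydef}[regularity]
We consider the following conditions, each required for all $a\in A$, $u\in N^P_A(a)$ and $s\in S$:
\begin{align}
\ip{u}{s-a}&\le\varepsilon\norm u\norm{s-a},\tag{Sub}\label{Sub}\\
d(a,B)&\ge\gamma\, d(a,S),\tag{Lin}\label{Lin}\\
\norm{P_{B_0}u}&\ge\gamma\norm u.\tag{Str}\label{Str}
\end{align}
\end{mydef}

Condition \eqref{Sub} is $(\varepsilon,\infty)$-subregularity with respect to $S$ in the sense of \cite{HL}. Linear regularity, $d(\cdot,S)\le\kappa\max\{d(\cdot,A),d(\cdot,B)\}$, gives \eqref{Lin} with $\gamma=1/\kappa$, and follows from it with $\kappa=1+2/\gamma$. Condition \eqref{Str} is the angle condition expressing strong regularity in \cite[Section 3.3]{HL}, with cosine $\sqrt{1-\gamma^2}$.

\begin{mydef}[algorithms and their cost]
An \emph{algorithm} is given $\varepsilon,\gamma,\E,B$ and $x_0\in B$. It submits queries $q\in\E$, receives $p(q)$, where $p$ is a Borel selection of $P_A$, and finally outputs a point $x_+$. Its decisions are arbitrary measurable functions of a random seed and the earlier answers. We require it to be \emph{local}: the $k$th point it produces, query or output, lies within $L_k\,d(x_0,S)$ of $x_0$, for some $L_k$ independent of the instance and the dimension.

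The algorithm \emph{halves} a class of instances if $\Ex\, d(x_+,S)^2\le\frac14d(x_0,S)^2$ for every instance and selection. Its \emph{cost} is the supremum of the expected number of queries. The infimal cost of halving the class \eqref{Sub}, \eqref{Lin} in all dimensions is $\Nl(\varepsilon,\gamma)$. For the class \eqref{Sub}, \eqref{Str} it is $\Ns(\varepsilon,\gamma)$.
\end{mydef}

Any method that combines projections and reflections affinely with bounded coefficients is local. This includes MAP, Douglas--Rachford and all methods below.

\begin{myex}\label{ex}
\begin{enumerate}[(i)]
\item Two lines in $\R^2$ at angle $\theta$ satisfy all three conditions with $\varepsilon=0$ and $\gamma=\sin\theta$. So do the coordinate cross and the diagonal, with $\theta=\pi/4$.
\item Let $\omega\le\frac12$, $A=\{(r,t)\mid 0\le r\le1,\ |t|\ge\omega r(2-r)\}$ and $B=\R\times\{0\}$. Then \eqref{Sub} and \eqref{Lin} hold with $\varepsilon=\gamma$ (argue as in Proposition~\ref{p:reg}), yet MAP never leaves $(1,0)$. Section~\ref{s:hard} links many copies of this set.
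\end{enumerate}
\end{myex}

\subsection{Elementary estimates for alternating projections}

For $y\in B$ set
\[
b(y):=P_Bp(y),\quad g(y):=y-b(y),\quad h(y):=d(p(y),B),\quad F(y):=d(y,A)^2 .
\]
Then $F(y)=h(y)^2+\norm{g(y)}^2$ and $F(b(y))\le h(y)^2$.

\begin{mylemma}\label{l:basic}
Let $y\in B$ and $s\in S$.
\begin{enumerate}[(i)]
\item Under \eqref{Sub}, $\norm{b(y)-s}^2+h(y)^2\le(1+\tau^2)\norm{y-s}^2$. Equivalently,
\[2\ip{g(y)}{y-s}\ge F(y)-\tau^2\norm{y-s}^2.\]
\item \eqref{Lin} is equivalent to $d(P_Ba,S)\le d(a,B)/\omega$ for all $a\in A$, and follows from \eqref{Str}.
\item Under \eqref{Str}, if $d(y,A)\le r$, then $h(y)\le\sqrt{1-\gamma^2}\,r$ and $\gamma\norm{g(y)}\le2(r-h(y))$.
\end{enumerate}
\end{mylemma}

\begin{proof}
(i) With $a=p(y)$,
\[
\norm{y-s}^2\ge\norm{y-a}^2+\norm{a-s}^2-2\varepsilon\norm{y-a}\norm{a-s}\ge(1-\varepsilon^2)\norm{a-s}^2,
\]
and $\norm{a-s}^2=\norm{b(y)-s}^2+h(y)^2$.

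(ii) The equivalence is Pythagoras' theorem. Assume \eqref{Str}, which passes to limiting normals. For $0<\omega'<\omega$ let $a'$ minimize $d(\cdot,B)+\omega'\norm{P_B(\cdot)-P_Ba}$ over $A$. If $a'\notin B$, Fermat's rule \cite[Theorem 8.15]{RW} gives a limiting normal whose $B_0^\perp$-component has norm $1$ and whose $B_0$-component has norm at most $\omega'$. This contradicts \eqref{Str}. Hence $a'\in S$ and $\omega'\norm{a'-P_Ba}\le d(a,B)$.

(iii) We may take $r=d(y,A)>0$. Then $\norm{g(y)}\ge\gamma r$ and
$h(y)=(r^2-\norm{g(y)}^2)^{1/2}\le r-\norm{g(y)}^2/(2r)$.
\end{proof}

\section{Randomized Acceleration}\label{s:alg}

\subsection{Momentum}

Let $K:=\lceil2/\omega\rceil\le3/\gamma$, $\alpha_k:=(k+1)/2$ and $\Sigma_k:=k(k+1)/4$. Then $\Sigma_{k+1}=\Sigma_k+\alpha_k\ge\alpha_k^2$. Let $\theta_0=0$ and $\theta_k=U_k^{2/k}$ for $k\ge1$, with $U_k$ independent and uniform on $[0,1]$. Starting from $z_0=x_0\in B$, compute for $0\le k<K$
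\begin{equation}\label{e:cycle}
y_k=z_k+\theta_k(x_k-z_k),\qquad x_{k+1}=b(y_k),\qquad z_{k+1}=z_k-\alpha_kg(y_k).
\end{equation}
Let $(b_*,h_*)$ be the pair $(b(y_k),h(y_k))$ with the smallest second entry. The next estimate loses no factor in front of $\tau^2$, which is what allows $\varepsilon$ to approach $\gamma$.

\begin{myprop}\label{p:cycle}
There is $\Lambda\ge\omega^{-2}$, depending only on $\varepsilon$ and $\gamma$, such that \eqref{Sub} implies
\[
\Ex\big[d(z_K,S)^2+\Lambda h_*^2\big]\le(1+\Lambda\tau^2)\,d(x_0,S)^2.
\]
\end{myprop}

\begin{proof}
Fix $s\in P_Sx_0$ and $R:=\norm{x_0-s}$. For $k\ge1$ condition on $x_k,z_k$, and consider the Lipschitz function $\varphi(\theta):=F(z_k+\theta(x_k-z_k))$ on $[0,1]$. We have $F\le\norm{\cdot-p(y)}^2$ with equality at $y$. Hence $\varphi'(\theta_k)=2\ip{g(y_k)}{x_k-z_k}$ almost surely. The distribution function of $\theta_k$ is $\theta^{k/2}$, so integration by parts gives $\Ex[\theta_k\varphi'(\theta_k)]=\frac k2(\varphi(1)-\Ex\varphi(\theta_k))$. That is,
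\begin{equation}\label{e:parts}
2\alpha_k\,\Ex\ip{g(y_k)}{y_k-z_k}=\Sigma_k\,\Ex[F(x_k)-F(y_k)],
\end{equation}
which also holds for $k=0$. With $g=g(y_k)$, expand
\[
\norm{z_{k+1}-s}^2=\norm{z_k-s}^2-2\alpha_k\ip g{y_k-s}+2\alpha_k\ip g{y_k-z_k}+\alpha_k^2\norm g^2.
\]
Lemma~\ref{l:basic}(i), \eqref{e:parts} and $\alpha_k^2\le\Sigma_{k+1}$ yield
\[
\Ex\big[\norm{z_{k+1}-s}^2+\Sigma_{k+1}h(y_k)^2\big]\le\Ex\big[\norm{z_k-s}^2+\Sigma_kF(x_k)+\alpha_k\tau^2\norm{y_k-s}^2\big].
\]
This telescopes because $F(x_k)\le h(y_{k-1})^2$.

Put $X_k:=\Ex\norm{x_k-s}^2-R^2$, define $Y_k,Z_k$ likewise, and let $D:=\tau^2R^2-\Ex h_*^2$. Then $X_0=0$ and
\[
Z_k\le\Sigma_kD+\tau^2\sum_{j<k}\alpha_jY_j,\qquad
Y_k\le\frac{\Sigma_kX_k+\alpha_kZ_k}{\Sigma_{k+1}},\qquad
X_{k+1}\le(1+\tau^2)Y_k+D.
\]
The first inequality is the telescoped sum. The second is convexity with $\Ex\theta_k=\Sigma_k/\Sigma_{k+1}$, and the third is Lemma~\ref{l:basic}(i). Let $\bar X_k,\bar Y_k,\bar Z_k\ge0$ solve these recursions with equality, $\bar X_0=0$ and $D=1$. All coefficients are nonnegative, so induction gives $Z_K\le D\bar Z_K$ whatever the sign of $D$. Take $\Lambda:=\bar Z_K\ge\Sigma_K\ge\omega^{-2}$.
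\end{proof}

Either $z_K$ has approached $S$ or $h_*$ is small. A random choice spares us from deciding which.

\begin{mycor}[one cycle]\label{c:cycle}
Assume \eqref{Sub}, and let $\hat\omega\ge\max\{\omega,\tau\}$. Suppose that after \eqref{e:cycle} we can draw $\hat b\in B$ for which the conditional mean of $d(\hat b,S)^2$ is at most $h_*^2/\hat\omega^2$. Let $x_+=z_K$ with probability $1/(1+\Lambda\hat\omega^2)$, and $x_+=\hat b$ otherwise. Then
\[
\Ex\, d(x_+,S)^2\le\tfrac12\big(1+\tau^2/\hat\omega^2\big)\,d(x_0,S)^2.
\]
Under \eqref{Lin} with $\varepsilon<\gamma$, the choice $\hat b=b_*$, $\hat\omega=\omega$ gives a factor at most $\frac12(1+\varepsilon/\gamma)$.
\end{mycor}

\begin{proof}
Proposition~\ref{p:cycle} gives the factor $(1+\Lambda\tau^2)/(1+\Lambda\hat\omega^2)$, and $\Lambda\hat\omega^2\ge1$. For the last statement use Lemma~\ref{l:basic}(ii) and $\tau/\omega\le\varepsilon/\gamma$.
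\end{proof}

\subsection{Rare extrapolation}

Strong regularity lets us take $\hat\omega>\omega$. A relative gain of order $\mu$ can be had from $\mu/\gamma^2$ steps of MAP. The next lemma obtains it, on average, from $\mu^2/\gamma^2$ steps.

\begin{mylemma}\label{l:extra}
Assume \eqref{Str} with $\gamma\le\frac12$, and let $0<\mu\le1$. Given $a\in A$, put $b_0=P_Ba$ and $h_0=d(a,B)$. With at most $1+\mu^2/\gamma^2$ queries in expectation, one can draw $\hat b\in B$ such that
\[
\Ex\, d(\hat b,S)^2\le(1-\mu/9)\,h_0^2/\omega^2.
\]
\end{mylemma}

\begin{proof}
Assume $h_0>0$ and put $\phi:=h_0/\omega$. With probability $1-\mu$ return $b_0$. Otherwise run $\ell=\lceil\mu/\gamma^2\rceil$ steps $b_{k+1}=b(b_k)$, $h_{k+1}=h(b_k)$, and return
\[
e:=b_0+(b_\ell-b_0)/\vartheta,\qquad\text{where }\rho:=1-h_\ell/h_0,\quad\vartheta:=\min\{1,9\rho\}.
\]
Lemma~\ref{l:basic}(iii) gives $\rho\ge1-\exp(-\mu/2)\ge\mu/9$, so $\vartheta\ge\mu$. It also gives $\norm{b_\ell-b_0}\le2\rho h_0/\gamma\le3\rho\phi$. By Lemma~\ref{l:basic}(ii), $d(b_0,S)\le\phi$ and $d(b_\ell,S)\le(1-\rho)\phi$. Since $b_\ell=(1-\vartheta)b_0+\vartheta e$, measuring all distances to one point of $P_Sb_\ell$ shows that
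\begin{align*}
(1-\vartheta)\,d(b_0,S)^2+\vartheta\, d(e,S)^2
&\le d(b_\ell,S)^2+\frac{1-\vartheta}{\vartheta}\norm{b_\ell-b_0}^2\\
&\le\big((1-\rho)^2+\rho(1-9\rho)_+\big)\phi^2\le(1-\vartheta/9)\phi^2.
\end{align*}
Multiply by $\mu/\vartheta$ and add $1-\mu/\vartheta$ times the inequality $d(b_0,S)^2\le\phi^2$.
\end{proof}

\section{Sets that Hide their Intersection}\label{s:hard}

The hard sets offer two routes to the solution, and one projection reveals at most one step of each. The first route is a chain of about $1/(\gamma-\varepsilon)$ linked coordinates. The second is a staircase of slope $\omega$, which enforces strong regularity. A staircase of relative height $\Delta\ll1$ has about $\Delta/\gamma^2$ steps, and making room for it shortens the chain to $1/(\gamma-\varepsilon+\gamma\Delta)$. At $\varepsilon=\gamma$ the two lengths balance when $\Delta=\sqrt\gamma$.

\subsection{A chain of coordinates}

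Let $0\le\bt\le\bo\le\frac1{10}$ with $\bo>0$, put $\beta:=\bo/200$, and let the integer $n\ge2$ satisfy
\begin{equation}\label{e:n}
n(\bo^2-\bt^2)\le\beta/10.
\end{equation}
For $\xi\in\R_+^n$, with $\xi_0:=0$, define
\[
\psi(r):=\bt\big(1-(1-r)_+^2\big),\qquad
G(\xi):=\sum_{i=1}^n\psi(\xi_i)^2+\beta\sum_{i=1}^n\big(\xi_i^2-(1+\bo)\xi_{i-1}^2\big)_+,
\]
and $f:=\sqrt G$. We call the terms of the second sum \emph{links}. Let $Q:=[0,1+2\nu]^n$.

\begin{mylemma}\label{l:chain}
For all sufficiently small $\nu>0$ and all $\xi\in Q$ the following hold.
\begin{enumerate}[(i)]
\item $\bo^2\norm\xi^2\le G(\xi)\le\bo n$.
\item If $\xi\ne0$, then $f':=\frac{d}{dr}f(r\xi)|_{r=1}$ exists and $\max\{0,f(\xi)-\bt\norm\xi\}\le f'\le f(\xi)$.
\item Let $0\le j<n$, and let $\zeta\in\R^n$ have $\zeta_i\in[1,1+2\nu]$ for $i>j$. Put
\[
\xi':=\big(\xi_1,\dots,\xi_j,\ \max\{\xi_{j+1},1-\bo/4\},\ \zeta_{j+2},\dots,\zeta_n\big)
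\]
and $D:=\norm{\xi-\zeta}^2-\norm{\xi'-\zeta}^2$. Then $D\ge\norm{\xi-\xi'}^2$ and
\[
G(\xi')=G(\xi_1',\dots,\xi'_{j+1},1,\dots,1)\le G(\xi)+D/20.
\]
\end{enumerate}
\end{mylemma}

\begin{proof}
(i) The upper bound is immediate. Suppose first that $M:=\norm\xi_\infty\le1$, and let $k$ be the first index with $\xi_k\ge M/2$. We have $\psi(\xi_i)^2\ge\bt^2\xi_i^2$ for all $i$, and $\psi(\xi_i)^2\ge2\bt^2\xi_i^2$ for $i<k$. The first $k$ links contribute at least $\beta(\xi_k^2-\bo\sum_{i<k}\xi_i^2)$. As $\beta\bo\le\bo^2$, condition \eqref{e:n} gives
\[
G(\xi)-\bo^2\norm\xi^2\ge\frac{\beta M^2}4-(\bo^2-\bt^2)\Big(\norm\xi^2+\sum_{i<k}\xi_i^2\Big)\ge\frac{\beta M^2}8.
\]
The margin at $M=1$ extends the lower bound to $Q$ for small $\nu$.

(ii) The links are homogeneous of degree two, so
\[
f(\xi)f'=G(\xi)-\sum_i\psi(\xi_i)\big(\psi(\xi_i)-\xi_i\psi'(\xi_i)\big).
\]
Use $0\le\psi(r)-r\psi'(r)\le\min\{\psi(r),\bt r\}$ and the Cauchy--Schwarz inequality.

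(iii) Write $D=\sum D_i$ coordinatewise. For $i>j+1$ we have $D_i=(\xi_i-\xi_i')^2$. If coordinate $i=j+1$ changes, then
\[
D_i=(\xi_i'-\xi_i)(2\zeta_i-\xi_i-\xi_i')\ge(\xi_i'-\xi_i)\max\{\xi_i'-\xi_i,\ \bo/2\}.
\]
This proves the first claim. For small $\nu$ we have $(1+\bo)(1-\bo/4)^2\ge(1+2\nu)^2$. Hence all links with $i>j+1$ vanish at $\xi'$, which gives the equality. The contribution of link $j+1$ grows by at most $2\beta(\xi'_{j+1}-\xi_{j+1})\le D/50$. Finally,
\[
\psi(\xi_i')^2-\psi(\xi_i)^2\le2\bt^2\big((1-\xi_i)_+^2-(1-\xi_i')_+^2\big)\le D_i/50.\qedhere
\]
\end{proof}

\subsection{Regularity of the sets}

Fix $\varepsilon,\gamma$ with $\omega\le\frac1{10}$ and an integer $m\ge0$. Put
\begin{equation}\label{e:par}
t_j:=(1-8\omega^2)^j,\qquad\sigma:=t_m,\qquad\bo:=\omega/\sigma^2,\qquad\bt:=\min\{\bo,\sigma^4\tau\}.
\end{equation}
When $m\ge1$ we assume
\begin{equation}\label{e:eta}
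\eta:=\sigma(1-\sigma)\ge3000\,\bo .
\end{equation}
In either case $\bo\le\frac1{10}$. Take $n$ as in \eqref{e:n} and $\nu\le\frac1{10}$ as in Lemma~\ref{l:chain}, with $\nu\le\eta/80$ if $m\ge1$.

Let $\E=\R^d\times\R^d\times\R$, with points $(x,y)$, $y=(w,t)$. Let $B=\{t=0\}$ and $x_0=0$. Choose orthonormal systems $e_1,\dots,e_n$ and $e_1',\dots,e_m'$ in $\R^d$, and set $\xi_i(x):=1+\nu+\ip x{e_i}$. The \emph{staircase} $\Gamma$ is the polygonal path through
\[
c_j:=(w_j,t_j),\qquad w_j:=8\omega\sum_{i=1}^jt_{i-1}e_i',\qquad j=0,\dots,m.
\]
Each of its edges descends with slope $\omega$. Let $\mathcal C:=\{(\pm w,\pm t)\mid(w,t)\in\Gamma\}$, with independent signs. Writing $\xi=\xi(x)$, define
\begin{align*}
\hat f(\xi)&:=\max\big\{\bo\norm\xi,\ f(\xi)\norm\xi_\infty/(1+2\nu)\big\},\\
A_1&:=\{(x,\lambda c)\mid\xi\in Q,\ c\in\mathcal C,\ \lambda\ge f(\xi)\},\\
A_2&:=\{(x,\lambda c)\mid\xi\in Q,\ c=(\pm w_m,\pm t_m),\ \lambda\ge\hat f(\xi)\}.
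\end{align*}
Let $A:=A_1$ if $m=0$, and $A:=A_1\cup A_2$ otherwise. This set is closed and $S=\{\xi=0,\ y=0\}$. By Lemma~\ref{l:chain}, $\hat f\le f$ on $Q$ and $\hat f(r\xi)\le r\hat f(\xi)$ for $r\in[0,1]$. In particular $A_2$ is star-shaped about every point of $S$.

Direct computation gives
\[
4(t_{i-1}^2-t_i^2)\le\norm{w_i-w_{i-1}}^2\le5(t_{i-1}^2-t_i^2).
\]
Consequently every $c=(w,t)\in\Gamma$ satisfies
\begin{gather}
\norm w^2\le5(1-\sigma^2),\qquad\norm c^2\le5-4\sigma^2\le\min\{5,\sigma^{-8}\},\label{e:size}\\
\norm c^2-\norm{c_j}^2\ge t_j^2-t^2\qquad\text{if }t\le t_{j+1}.\label{e:gain}
\end{gather}
For \eqref{e:gain}, choose $k\ge j+1$ with $t_{k+1}<t\le t_k$. Then $\norm w^2-\norm{w_j}^2\ge4(t_j^2-t_k^2)\ge2(t_j^2-t^2)$.

\begin{myprop}\label{p:reg}
The pair $A,B$ satisfies \eqref{Sub}. It satisfies \eqref{Lin} if $m=0$, and \eqref{Str} if $m\ge1$.
\end{myprop}

\begin{proof}
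A proximal normal has nonpositive inner product with every tangent vector. Since $A$ is invariant under translations parallel to $S$, it suffices to check \eqref{Sub} for $s=P_Sa\ne a$. We use coordinates $(\xi,y)$, so $s-a=-(\xi,\lambda c)$.

If $a\in A_2$ (for $m\ge1$), or if $\lambda>f(\xi)$, then $s-a$ is itself tangent. Otherwise $\lambda=f(\xi)>0$, and the curve $(r\xi,f(r\xi)c)$, $r\le1$, provides the tangent vector $-(\xi,f'c)$. By Lemma~\ref{l:chain}(ii) and \eqref{e:size}, its angle with $s-a$ is
\[
\arctan\frac{f(\xi)\norm c}{\norm\xi}-\arctan\frac{f'\norm c}{\norm\xi}\le\arctan(\bt\norm c)\le\arctan\tau=\arcsin\varepsilon.
\]
This proves \eqref{Sub}. If $m=0$, then $d(a,B)=\lambda\ge\omega\norm\xi=\omega\,d(P_Ba,S)$, which is \eqref{Lin}.

Let $m\ge1$. Call a vector $v\ne0$ \emph{steep} if its last coordinate satisfies $|v_t|\ge\omega\norm{P_{B_0}v}$. If steep tangent vectors with both signs of $v_t$ exist at $a$, then every $u\in N_A^P(a)$ satisfies $\omega|u_t|\le\norm{P_{B_0}u}$, which is \eqref{Str}. By symmetry let $c\in\Gamma$. The upward tangent $(0,c)$ is steep by \eqref{e:size}, because $\omega\le\sigma/10$. For a downward tangent take $(0,-c_0)$ if $\lambda=0$, and the forward direction of the staircase if $\lambda>0$ and $c\ne c_m$. In the remaining case $a\in A_2$, and the tangent $-(\xi,\lambda c_m)$ is steep:
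\[
\omega^2\big(\norm\xi^2+\lambda^2\norm{w_m}^2\big)\le\lambda^2\sigma^4\big(1+5\bo^2(1-\sigma^2)\big)\le\lambda^2\sigma^4(2-\sigma^2)\le\lambda^2\sigma^2.\qedhere
\]
\end{proof}

\subsection{What the projector reveals}

Let $J:=\lfloor n/2\rfloor$ if $m=0$, and $J:=\lfloor\min\{n,m\}/2\rfloor$ otherwise. Write a query as $q=(q_x,q_y)$ with $q_y=(q_w,q_t)$. For $0\le j<J$ let $A^j(q)$ consist of the points $(x,\lambda c)$ such that
\begin{gather*}
x\in q_x+\operatorname{span}\{e_1,\dots,e_{j+1}\},\qquad\xi_1,\dots,\xi_{j+1}\in[0,1+2\nu],\qquad\xi_{j+1}\ge1-\bo/4,\\
c=(w,t)\in\mathcal C,\qquad|t|\ge t_{j+1},\qquad\lambda\ge f(\xi_1,\dots,\xi_{j+1},1,\dots,1).
\end{gather*}
This nonempty closed set depends only on $q$ and the vectors $e_i,e_i'$ with $i\le j+1$.

\begin{mylemma}\label{l:hide}
For every $L$ there is $\nu'\in(0,\nu]$, independent of $d$ and of the two systems, with the following property. If $j<J$, $\norm q\le L$ and $|\ip{q_x}{e_i}|,|\ip{q_w}{e_i'}|\le\nu'$ for all $i>j$, then $P_Aq=P_{A^j(q)}q$.
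\end{mylemma}

\begin{proof}
Assume $|\ip{q_x}{e_i}|\le\nu$ for $i>j$, and use Lemma~\ref{l:chain}(iii) with $\zeta=\xi(q_x)$. It shows that $A^j(q)\subset A_1$, so we must prove $P_Aq\subset A^j(q)$. Let $a=(x,\lambda c)\in P_Aq$ with $c=(w,t)$. Minimality gives $x-q_x\in\operatorname{span}\{e_1,\dots,e_n\}$. By the sign symmetries of $A$ we may assume $\ip{q_w}w\ge0$ and $q_tt\ge0$.

\emph{Step 1: the chain.} Let $c'\in\mathcal C$ satisfy $\ip{q_y}{c'}\ge0$. In $(x,\lambda c')$ replace $\xi$ by $\xi'$ and $\lambda$ by $\lambda':=\max\{\lambda,f(\xi')\}$. The new point is in $A_1$, and the squared distance to $q$ changes by at most
\begin{equation}\label{e:move}
-D+5(\lambda'^2-\lambda^2)\le-\tfrac34D+5\big(G(\xi)-\lambda^2\big)_+ .
\end{equation}
If $a\in A_1$, taking $c'=c$ forces $D=0$. Then $\xi=\xi'$, and in particular $\lambda>0$. This finishes the proof for $m=0$.

\emph{Step 2: the staircase.} Let $m\ge1$. Let $A'\supset A_2$ be the closed set of points of $A$ that have a representation with $|t|\le t_{j+1}$. We claim that $a\notin A'$ if $\ip{q_w}{e_i'}=0$ for all $i>j$. Suppose otherwise, and let $c'$ be $c_j$ with the signs of $c$. Then $\ip{q_y}{c'}\ge\ip{q_y}c\ge0$. By \eqref{e:gain}, replacing $c$ by $c'$ lowers the squared distance by at least $\lambda^2(t_j^2-t^2)$. If $a\in A_1$, this is already a contradiction.

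If $a\in A_2\setminus A_1$, then $G:=G(\xi)>0$ and $\lambda^2\ge(1-\rho)^2G$, where $\rho:=1-\norm\xi_\infty/(1+2\nu)$. Moreover $t_j^2-t^2\ge\sigma-\sigma^2=\eta$, because $2j\le m$. Replace $c$ by $c'$ and then apply \eqref{e:move}. We reach a point of $A_1$, with a total change of at most
\[
-\eta(1-\rho)^2G-\tfrac34D+10\rho G.
\]
This is negative if $\rho\le\eta/20$. If $\rho>\eta/20$, then $\zeta_i-\xi_i\ge\rho-2\nu\ge\rho/2$ for the at least $n/2$ indices $i>j+1$. Lemma~\ref{l:chain}(i) and \eqref{e:eta} then give
\[
D\ge\frac{n\rho^2}8\ge\frac{\rho\eta G}{160\,\bo}\ge18\rho G,
\]
and the change is again negative. The claim follows.

\emph{Step 3: perturbation.} We have shown that $d(q,A')^2-d(q,A)^2>0$ for the queries of Step~2. This difference is a continuous function of the $n+m+1$ numbers $\ip{q_x}{e_i}$, $\ip{q_w}{e_i'}$, $q_t$, and the function does not depend on $d$ or the systems. By compactness it stays positive for the queries in the statement, if $\nu'$ is small. For these, $a\in A\setminus A'\subset A_1$, and Step~1 gives $a\in A^j(q)$.
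\end{proof}

\begin{myprop}\label{p:lower}
An algorithm that halves all these instances, for every $d$ and all choices of the two systems, has cost at least $J/4$.
\end{myprop}

\begin{proof}
Draw the two systems independently and uniformly, and let $p$ select the lexicographically least nearest point. Since $d(x_0,S)^2=n(1+\nu)^2$, locality bounds the first $J$ points of any run by some $L$ independent of $d$. Take $\nu'$ from Lemma~\ref{l:hide}.

Consider a fictitious run with the same seed, in which the $(j+1)$st query $q$ is answered by the least point of $P_{A^j(q)}q$. The $(j+1)$st point $q$ of this run depends only on the seed and the vectors with index at most $j$. Given these, each $e_i$ with $i>j$ is uniform on the unit sphere of a $(d-j)$-dimensional space. So $\ip{q_x}{e_i}^2$ has conditional mean at most $\norm q^2/(d-j)$, and the same holds for $\ip{q_w}{e_i'}^2$. Hence, with probability $1-o(1)$ as $d\to\infty$, all these inner products are at most $\nu'\norm q/L$ in modulus, for all $j<J$.

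On this event, Lemma~\ref{l:hide} and induction show that the two runs agree through their first $J$ points. An output produced after $j<J$ queries then has $\xi_i\ge1$ for all $i>j$, so $d(x_+,S)^2\ge n/2$. If the cost were below $J/4$, fewer than $J$ queries would be made with probability at least $3/4$. For large $d$ this gives
\[
\Ex\,d(x_+,S)^2\ge\big(\tfrac38-o(1)\big)n>\tfrac14n(1+\nu)^2,
\]
a contradiction.
\end{proof}

\section{Complexity and Local Linear Convergence}\label{s:main}

\subsection{The cost of halving the error}

\begin{mythm}[sharp complexity]\label{t:main}
There is an absolute constant $\gamma_0>0$ such that \eqref{e:Nlin} and \eqref{e:Nstr} hold, with absolute implied constants, for all $0<\gamma\le\gamma_0$ and $0\le\varepsilon<1$.
\end{mythm}

\begin{proof}
\emph{Upper bounds.} Let $\varepsilon<\gamma$. By Corollary~\ref{c:cycle}, $O(\gamma/(\gamma-\varepsilon))$ cycles of at most $3/\gamma$ queries halve the error. As \eqref{Str} implies \eqref{Lin}, we get $\Ns\le\Nl\lesssim1/(\gamma-\varepsilon)$.

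Now assume \eqref{Str} and $\varepsilon\ge\gamma-\gamma^{3/2}$. Put
\[
\Delta:=\max\{\sqrt\gamma,\ \tau^2/\omega^2-1\},\qquad\text{where}\quad\frac{\tau^2}{\omega^2}-1=\frac{\varepsilon^2/\gamma^2-1}{1-\varepsilon^2}.
\]
Suppose $\Delta\le1/18$. In Corollary~\ref{c:cycle} draw $\hat b$ by Lemma~\ref{l:extra}, starting from $(b_*,h_*)$ with $\mu=18\Delta$. Then $\tau^2/\hat\omega^2\le(1+\Delta)(1-2\Delta)\le1-\Delta$, so $O(1/\Delta)$ cycles suffice. Each has expected cost $O(1/\gamma+\Delta^2/\gamma^2)=O(\Delta^2/\gamma^2)$, whence $\Ns\lesssim\Delta/\gamma^2$. This is the claimed bound, since $\Delta\asymp\sqrt\gamma$ in the window and $\Delta\asymp\log(\varepsilon/\gamma)$ above it.

If $\Delta>1/18$, then $\log(\varepsilon/\gamma)\gtrsim1$, and we use MAP, $x_{k+1}=b(x_k)$. Let $s\in P_Sx_0$ and $R=\norm{x_0-s}$. As long as $h(x_k)^2>2\tau^2R^2$, Lemma~\ref{l:basic}(i) shows that $\norm{x_k-s}^2$ drops by more than $\tau^2R^2$ per step. Also $h(x_k)$ is nonincreasing and at most $R$. So within $\lceil\tau^{-2}\rceil\lesssim\gamma^{-2}$ steps we have $h^2\le\min\{1,2\tau^2\}R^2\le3\varepsilon^2R^2$. By Lemma~\ref{l:basic}(iii), another $\lceil\gamma^{-2}\log(12\varepsilon^2/\gamma^2)\rceil$ steps give $h\le\gamma R/2$. The distance to $S$ is then at most $R/2$.

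\emph{Lower bounds.} By Propositions~\ref{p:reg} and \ref{p:lower}, it remains to choose $m$ and $n$. Condition \eqref{e:n} allows every $n$ if $\bt=\bo$, and $n=\lfloor1/(4000(\bo-\bt))\rfloor$ otherwise.

For $\Nl$ take $m=0$, so that $\bo=\omega$ and $\bt=\min\{\omega,\tau\}$. If $\varepsilon\ge\gamma$, then $n$ is arbitrary and $\Nl=\infty$. Otherwise $n\asymp1/(\gamma-\varepsilon)$.

For $\Ns$ with $\varepsilon\le\gamma$ take $m=\lfloor\omega^{-3/2}\rfloor$. Then $1-\sigma\asymp\sqrt\gamma$, so \eqref{e:eta} holds for small $\gamma_0$, and $\bo-\bt\lesssim\gamma-\varepsilon+\gamma^{3/2}$. Hence
\[
\Ns\gtrsim\min\{m,n\}\gtrsim\frac1{\gamma-\varepsilon+\gamma^{3/2}}.
\]
Since $\Ns$ is nondecreasing in $\varepsilon$, this covers the first two cases of \eqref{e:Nstr}.

For $\varepsilon\ge\gamma+\gamma^{3/2}$ take $m=\lfloor\log(\varepsilon/\gamma)/(54\omega^2)\rfloor$. Then
\[
\sigma^6\ge\exp(-54\omega^2m)\ge\gamma/\varepsilon\ge\max\{\gamma,\omega/\tau\}.
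\]
Thus $\bt=\bo$, and we may take $n=m$. We have $\sigma^3\ge\sqrt\gamma$ and $1-\sigma\gtrsim\sqrt\gamma$, and one of these two factors is at least $1/8$. So $\eta/\bo=\sigma^3(1-\sigma)/\omega\gtrsim\gamma^{-1/2}$, and \eqref{e:eta} holds for small $\gamma_0$. Therefore $\Ns\gtrsim m\asymp\gamma^{-2}\log(\varepsilon/\gamma)$.
\end{proof}

\subsection{Collections of nonconvex sets}

The product space formulation \cite{Pierra} carries the algorithm over to the local hypotheses of \cite{HL}. There, $(\varepsilon,\delta)$-subregularity at $\hat x$ with respect to $S$ means \eqref{Sub} for $a$ and $s$ within $\delta$ of $\hat x$.

\begin{mycor}[accelerated local convergence]\label{c:local}
Let $\Omega_1,\dots,\Omega_k$, $k\ge2$, be closed and $(\varepsilon,\delta)$-subregular at $\hat x\in\Omega:=\bigcap_i\Omega_i$ with respect to $\Omega$. Suppose that $d(\cdot,\Omega)\le\kappa\max_id(\cdot,\Omega_i)$ near $\hat x$ and that
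\[
\varepsilon<\gamma:=\big(1+(k-1)\kappa^2\big)^{-1/2}.
\]
Repeat the cycle of Corollary~\ref{c:cycle} with $\hat b=b_*$, $A=\prod_i\Omega_i$ and $B$ the diagonal. With probability tending to one as the starting point tends to $\hat x$, the outputs converge to a point of $\Omega$ with R-linear rate $\exp(-(\gamma-\varepsilon)/24)$ per evaluation of $P_A$.
\end{mycor}

\begin{proof}
The Cauchy--Schwarz inequality gives \eqref{Sub} near $(\hat x,\dots,\hat x)$. Let $a=(a_i)\in A$ be nearby, with mean $\bar a$. Then $\norm{a_i-\bar a}^2\le\frac{k-1}k\,d(a,B)^2$, so
\[
d(P_Ba,S)^2=k\,d(\bar a,\Omega)^2\le(k-1)\kappa^2d(a,B)^2.
\]
This is \eqref{Lin} locally. A cycle started at $x$ involves only points within $L\,d(x,S)$ of $x$, for a constant $L$. Hence Corollary~\ref{c:cycle} holds for starting points in some ball $V$ about $(\hat x,\dots,\hat x)$.

Let $d_i$ be the distance of the $i$th output to $S$, set to zero from the first exit from $V$ onwards. Then $\Ex d_i^2\le r^{2i}d_0^2$, where $r^2=\frac12(1+\varepsilon/\gamma)$. The path of the outputs up to the exit has expected length at most $Ld_0/(1-r)$, so the exit probability tends to zero. Moreover $\sum r^{-i}d_i^2<\infty$ almost surely. If there is no exit, both $d_i$ and the step lengths are therefore $O(r^{i/2})$. Finally, $r^{1/2}\le\exp(-(1-\varepsilon/\gamma)/8)$, and a cycle has at most $3/\gamma$ queries.
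\end{proof}

For super-regular sets $\varepsilon$ can be made arbitrarily small by shrinking $\delta$. For two such sets, Corollary~\ref{c:local} gives the rate $1-\Omega(1/\kappa)$ under the hypotheses from which \cite{HL} obtains $1-\Omega(1/\kappa^2)$ for MAP.

\section{Concluding Remarks}

The lower bounds concern a single halving in high dimension. They limit every uniform estimate of the form $d(x_k,S)\le r^k\,d(x_0,S)$, which is the form used in \cite{HL}. They do not exclude a faster asymptotic rate on a fixed instance. No attempt was made to optimize the constants.

We leave two questions open. The first is whether deterministic algorithms can attain \eqref{e:Nlin} and \eqref{e:Nstr}; randomness enters above through the identity \eqref{e:parts}, the restart and the rare extrapolation. The second is what happens for $(\varepsilon,\delta)$-regular sets, where \eqref{Sub} holds for all $s\in A$. Our upper bounds apply to them, but our hard sets are only subregular.

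\end{document}
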